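# A Dichotomy for Quantum Temporal Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify quantum constraint satisfaction, for perfect finite-dimensional oracular strategies, over all temporal languages. These are the finite sets of relations that are first-order definable in $(\mathbb Q;<)$. If the language is preserved by a constant operation, by one of the operations $\min$, $\mathrm{mi}$, $\mathrm{ll}$, or by one of their duals, then quantum and classical satisfiability coincide and can be tested in polynomial time. For every other temporal language, quantum satisfiability is undecidable. To our knowledge, this is the first such classification over an infinite domain. The borderline is expressibility of the classical problem in fixed-point logic, rather than bounded width. The undecidable side includes languages with no commutativity gadget, such as betweenness, and a classically tractable language that pp-constructs no finite structure of unbounded width.

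## 1 Introduction

A quantum solution to a system of constraints assigns a Hermitian matrix to each variable. Matrices that share a constraint must commute, and their joint eigenvalues must satisfy it. Such solutions describe the perfect finite-dimensional strategies of two entangled provers who claim that the system is satisfiable [1]. The magic square [19] shows that they can exist when classical solutions do not, and their existence is undecidable already for linear equations modulo 2 [20]. The problem for a fixed language $\mathbb A$ is denoted by $\mathrm{CSP_q}(\mathbb A)$.

Ciardo, Joubert, and Mottet [13] began an algebraic theory of these problems. They quantised primitive positive (pp) definitions, and they used quantum polymorphisms to characterise the languages that have a *commutativity gadget*, the device of Ji [18] for making classical reductions quantum-sound. Building on [2, 15], they obtained a $\mathsf P$ versus undecidable dichotomy for Boolean languages. Later work extended the gadget characterisation to other quantum models [14] and found further undecidable graph templates [12]. It is also now known that a finite language admits *quantum advantage*, meaning an instance with a quantum solution and no classical one, exactly when it has unbounded width [10, 11].

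These classifications concern finite domains. Many basic constraint problems need an infinite one, including betweenness, cyclic ordering, scheduling with and/or precedence constraints, and Ord-Horn reasoning about time. All of these are *temporal* CSPs. Their classical complexity was determined by Bodirsky and Kára [6], in one of the central theorems of infinite-domain constraint satisfaction. It is observed in [13] that one of the constructions there also makes sense for infinite templates, but we know of no quantum classification in that setting.

In this paper, we classify all temporal quantum CSPs. The method of [13] proves undecidability by combining a commutativity gadget with a pp-construction of a hard finite language. For temporal languages, either ingredient can be missing while the problem is still undecidable. Most of our work goes into these two situations.

## 2 Overview of results and techniques

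Throughout, strategies are perfect, finite-dimensional, and oracular, as in the main setting of [13]. The operations named below are defined in Section 3.

### 2.1 The dichotomy

Let $\mathbb{XOR}$ be the Boolean structure with the relations $x+y+z=0$ and $x+y+z=1$ modulo 2.

> **Theorem 1.** Let $\mathbb A$ be a temporal structure.
>
> (i) If $\mathbb A$ is preserved by a constant operation, by one of $\min$, $\mathrm{mi}$, $\mathrm{ll}$, or by one of their duals, then $\mathrm{CSP_q}(\mathbb A)=\mathrm{CSP}(\mathbb A)$, and this problem is in $\mathsf P$.
>
> (ii) Otherwise, $\mathrm{CSP_q}(\mathbb{XOR})$ reduces to $\mathrm{CSP_q}(\mathbb A)$ in polynomial time. In particular, $\mathrm{CSP_q}(\mathbb A)$ is undecidable.

Bodirsky, Pakusa, and Rydval [8] proved that the hypothesis of (i) holds exactly when $\mathrm{CSP}(\mathbb A)$ is expressible in fixed-point logic. Since classical temporal CSPs are decidable, we obtain the following.

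> **Corollary 2.** For a temporal structure $\mathbb A$, the following are equivalent:
> 1. $\mathrm{CSP_q}(\mathbb A)$ is decidable.
> 2. $\mathrm{CSP_q}(\mathbb A)$ is in $\mathsf P$.
> 3. $\mathbb A$ admits no quantum advantage.
> 4. $\mathrm{CSP}(\mathbb A)$ is expressible in fixed-point logic.

For example, quantum betweenness and quantum cyclic ordering are undecidable, while Ord-Horn constraints admit no quantum advantage. The scheduling constraint $x>\min(y,z)$ admits none either, although its CSP has unbounded width [7]. Hence the characterisation of quantum advantage in [11] does not extend to infinite domains.

For part (i), we follow the algorithms of [6, 7], which repeatedly find variables that can be scheduled first. We extract such variables from the bottom of the spectrum of a quantum solution.

### 2.2 Undecidability without a hard finite language

Consider the relation

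$$\mathsf X=\{(x,y,z)\in\mathbb Q^3:\ \text{exactly two of } x,y,z \text{ equal } \min(x,y,z)\}.$$

Its classical CSP is in $\mathsf P$ [6]. Every finite structure that it pp-constructs has bounded width (Remark 16), and so has a tractable quantum CSP.

> **Theorem 3.** $\mathrm{CSP_q}(\mathbb{XOR})$ reduces to $\mathrm{CSP_q}(\mathbb Q;\mathsf X)$ in polynomial time.

The lowest spectral projectors of a quantum solution give a non-trivial operator solution of a homogeneous linear system. We cannot prescribe which variable is non-trivial. We therefore build a system in which the triviality of one chosen variable forces the triviality of all others. The construction uses commutators in $\mathrm{GL}_4(\mathbb F_2)$.

### 2.3 Undecidability without commutativity gadgets

Call a relation *injective* if no tuple in it has a repeated entry. Over injective relations, a quantum solution can be perturbed so that different variables have disjoint spectra. The constraint $x\ne y$ can then stand in for a commutativity gadget. Our main structural result shows that every hard language without a gadget can be reached in this way.

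> **Theorem 4.** Let $\mathbb A$ be a temporal structure that has no commutativity gadget and is not preserved by a constant operation. If every injective relation q-definable in $\mathbb A$ is preserved by the operation $\mathrm{pp}$, then $\mathbb A$ is preserved by $\mathrm{ll}$ or by $\mathrm{mi}$.

The classical classification relies on arbitrary pp-definitions, which are not available here. Instead, we show that certain disjunctions of equalities would yield a commutativity gadget. In their absence, ties between variables can either be broken or be forced by strict inequalities between auxiliary variables. In both cases, closure properties pass from the injective relations to the whole language.

### 2.4 Outlook

Our arguments use the existence of a least eigenvalue, and they say nothing about operators with continuous spectrum or about imperfect strategies. It would also be interesting to know whether fixed-point logic marks the borderline for other infinite templates, such as phylogeny languages.

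*Structure of the paper.* Section 3 collects the definitions and the results we cite. Section 4 proves Theorem 1(i). Sections 5 and 6 prove Theorems 3 and 4, and Section 7 completes the dichotomy.

## 3 Preliminaries

### 3.1 Temporal structures

Two tuples $s,t\in\mathbb Q^r$ have the same *order type* if $s_i\le s_j\Leftrightarrow t_i\le t_j$ for all $i,j$. A relation is *temporal* if it is a union of order types or, equivalently, is first-order definable in $(\mathbb Q;<)$. A *temporal structure* has domain $\mathbb Q$ and finitely many temporal relations. The non-empty binary temporal relations are $=,<,>,\le,\ge,\ne$, and $\mathbb Q^2$.

A *pp-formula* is built from atoms, including equalities, by conjunction and existential quantification. The structure $\mathbb A$ *pp-constructs* $\mathbb B$ if $\mathbb B$ is homomorphically equivalent to a structure on some $\mathbb Q^d$ whose relations, read as relations on $\mathbb Q$, are pp-definable in $\mathbb A$ [4].

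A binary operation $f$ *preserves* $R$ if the entrywise image $f(s,t)$ is in $R$ for all $s,t\in R$. In that case, $f$ preserves every relation pp-definable from $R$. We use $\min$ and the following operations from [6]. Each is obtained by computing a key, ordering the keys lexicographically, and embedding this order into $\mathbb Q$.

| Operation | Key of $(x,y)$ |
|---|---|
| $\mathrm{lex}$ | $(x,y)$ |
| $\mathrm{pp}$ | $(0,x)$ if $x\le0$, and $(1,y)$ otherwise |
| $\mathrm{ll}$ | $(0,x,y)$ if $x\le 0$, and $(1,y,x)$ otherwise |
| $\mathrm{mi}$ | $(\min(x,y),c)$, with $c=0,1,2$ for $x=y$, $x>y$, $x<y$ respectively |
| $\mathrm{mx}$ | $(\min(x,y),c)$, with $c=0$ for $x\ne y$ and $c=1$ for $x=y$ |

The *dual* of $f$ is $(x,y)\mapsto -f(-x,-y)$.

**Theorem 5** ([6]; for this formulation see [5, Chapter 12] and [8]). *If a temporal structure $\mathbb A$ is preserved by a constant operation, by one of $\min,\mathrm{mi},\mathrm{mx},\mathrm{ll}$, or by one of their duals, then $\mathrm{CSP}(\mathbb A)\in\mathsf P$. Otherwise, $\mathbb A$ pp-constructs every finite structure.*

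The *min-set* of a tuple is the set of coordinates at which it attains its minimum. A min-set of $R$ is the min-set of some tuple in $R$. We call $R$ *$\cap$-closed* if every non-empty intersection of two of its min-sets is a min-set. The next facts are essentially from [6].

**Lemma 6.** *Let $R$ be a temporal relation.*

(a) *If $R$ is preserved by $\min$, $\mathrm{mi}$, or $\mathrm{mx}$, then it is preserved by $\mathrm{pp}$. If it is preserved by $\mathrm{ll}$, then it is preserved by $\mathrm{lex}$.*

(b) *Let $R$ be preserved by $\mathrm{pp}$, and let $S$ be a min-set of $R$. If $u$ has min-set $S$ and is ordered outside $S$ like some $t\in R$, then $u\in R$.*

(c) *If $\min$ preserves $R$, then the min-sets of $R$ are closed under unions. If $\mathrm{mx}$ does, they are closed under non-empty symmetric differences. If $\mathrm{mi}$ or $\mathrm{lex}$ does, then $R$ is $\cap$-closed.*

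(d) *If $R$ is preserved by $\mathrm{pp}$, and $R$ and all its projections are $\cap$-closed, then $R$ is preserved by $\mathrm{mi}$.*

*Proof.* (a) Let $s,t\in R$. Without changing order types, move the positive entries of $s$ above $2$ and all entries of $t$ into $(1,2)$. Each of the three operations then returns the order type of $\mathrm{pp}(s,t)$. For $\mathrm{ll}$, translate $s$ so that all its entries are negative.

(b) Take $s\in R$ with min-set $S$ and minimum $0$. Then $u$ has the order type of $\mathrm{pp}(s,t)$.

(c) Translate two tuples so that they have the same minimum, and apply the operation.

(d) Let $s,t\in R$ have min-sets $A,B$. The min-set $S$ of $\mathrm{mi}(s,t)$ is $A$, $B$, or $A\cap B$, so it is a min-set of $R$. By induction on the arity, the restriction of $\mathrm{mi}(s,t)$ to the coordinates outside $S$ lies in the corresponding projection of $R$. Now apply (b). ∎

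### 3.2 Quantum CSPs

An *observable* is a Hermitian operator with rational eigenvalues on a non-zero finite-dimensional Hilbert space. A tuple of observables on a common space *satisfies* $R$ if its members commute and all their joint eigenvalues belong to $R$.

A *quantum solution* of an instance assigns observables $M_x$ on a common space to the variables, in such a way that every constraint is satisfied. Passing to spectral projectors gives exactly the quantum homomorphisms of [1, 13]. The problem $\mathrm{CSP_q}(\mathbb A)$ asks whether a given finite instance has a quantum solution. Reversing the order in all relations does not change this problem, since we can replace each $M_x$ by $-M_x$.

By an *involution* we mean a unitary $U$ with $U^2=\mathrm{id}$. Two involutions commute whenever their product is an involution. Hence a quantum solution over $\mathbb{XOR}$ amounts to involutions with $U_xU_y=(-1)^bU_z$ for each equation $x+y+z=b$.

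**Theorem 7** ([20]; see also [2, 13]). *$\mathrm{CSP_q}(\mathbb{XOR})$ is undecidable.*

We call $\mathbb A$ *hard* if $\mathrm{CSP_q}(\mathbb{XOR})$ has a polynomial-time many-one reduction to $\mathrm{CSP_q}(\mathbb A)$.

### 3.3 q-definitions and commutativity gadgets

Following [13], a pp-formula *q-defines* $R$ if the following holds: a tuple of observables satisfies $R$ exactly when it extends to a quantum solution of the atoms of the formula on the same space. Such definitions can be substituted into one another and into instances. Thus q-definability is transitive, and a structure that q-defines a hard structure is hard.

A *commutativity gadget* is a q-definition of $\mathbb Q^2$. We call a pp-formula a *clique formula* if any two of its variables occur together in an atom.

**Lemma 8.** *A clique formula q-defines the relation that it defines classically. If $\mathbb A$ has a commutativity gadget, then every relation pp-definable in $\mathbb A$ is q-definable.*

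*Proof.* All observables in a quantum solution of a clique formula commute, and each joint eigenvalue is a classical solution. Conversely, given observables satisfying the defined relation, diagonalise them simultaneously and choose classical witnesses for each basis vector. For the second claim, add the atom $\mathbb Q^2(x,y)$ for every pair of variables. ∎

In particular, q-definable relations can be projected, their coordinates can be identified, and further q-definable constraints can be imposed on their coordinates. We use these steps freely. A relation with a binary projection equal to $\mathbb Q^2$ yields a commutativity gadget, as in [2, 15].

The next lemma is proved in [13] for finite templates.

**Lemma 9.** *A temporal structure that has a commutativity gadget and pp-constructs $\mathbb{XOR}$ is hard.*

*Proof.* Let $\mathbb D$, with domain $\mathbb Q^d$, witness the construction. In an instance over $\mathbb{XOR}$, replace each variable by $d$ variables constrained by $\mathbb Q^d$, and each constraint by the corresponding relation of $\mathbb D$. These relations are q-definable by Lemma 8. Quantum solutions of the new instance are quantum homomorphisms from the old instance to $\mathbb D$. Relabelling measurement outcomes along the homomorphisms between $\mathbb D$ and $\mathbb{XOR}$ proves completeness and soundness. ∎

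**Lemma 10.** *If a temporal structure is not preserved by a constant operation, then it q-defines $<$ or $\ne$.*

*Proof.* Some non-empty relation of the structure contains no constant tuple. Choose a tuple in it with the fewest distinct entries, and identify the coordinates on which this tuple agrees. The resulting relation is non-empty, injective, and of arity at least two. Each of its binary projections is $<$, $>$, or $\ne$. ∎

## 4 Languages without quantum advantage

Fix $f\in\{\min,\mathrm{mi},\mathrm{ll}\}$. In this section, a constraint may use any temporal relation preserved by $f$. After identifying coordinates, we may assume that the variables in each scope are distinct.

As in [6], a non-empty set $S$ of variables is *free* if, for each constraint whose scope meets $S$, the positions occupied by $S$ form a min-set of its relation.

Let $(M_x)$ be a quantum solution, and let $\psi$ be a non-zero vector. For a constraint $R(x_1,\dots,x_r)$, let $\Sigma(\psi)\subseteq R$ be the set of joint eigenvalues whose eigenspaces are not orthogonal to $\psi$. This set is non-empty, and

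$$M_{x_i}\psi=\lambda\psi\iff t_i=\lambda\ \text{ for all }t\in\Sigma(\psi).\tag{1}$$

**Lemma 11.** *A non-empty instance with a quantum solution has a free set.*

*Proof.* Let $\lambda$ be the least eigenvalue of any $M_x$. For a joint eigenvalue $t$ of a constraint, the set $Z(t)=\{i:t_i=\lambda\}$ is either empty or the min-set of $t$.

If $f=\min$, let $S$ consist of the variables $x$ for which $\lambda$ is an eigenvalue of $M_x$. In each constraint, $S$ occupies the union of the sets $Z(t)$. So $S$ is free by Lemma 6(c).

Otherwise, all relations are $\cap$-closed. Take a $\lambda$-eigenvector $\psi$ of some observable, and let $S=\{x:M_x\psi=\lambda\psi\}$. By (1), in each constraint $S$ occupies $\bigcap_{t\in\Sigma(\psi)}Z(t)$. If this set is non-empty, it is a min-set. ∎

**Lemma 12.** *Let $f=\mathrm{ll}$, and let $S$ be an inclusion-minimal free set. Then $M_x=M_y$ for all $x,y\in S$.*

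*Proof.* Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of the observables $M_x$ with $x\in S$. We show by induction on $k$ that these observables have the same $\lambda_k$-eigenspace. Let $\psi$ be a $\lambda_k$-eigenvector of one of them, and put

$$S'=\{x\in S:M_x\psi=\lambda_k\psi\}.$$

It suffices to show that $S'$ is free, since then $S'=S$.

Consider a constraint $R$ whose scope meets $S'$, and choose $s\in R$ whose min-set is the set of positions occupied by $S$. By induction, $\psi$ is orthogonal to the common $\lambda_j$-eigenspace for every $j<k$. Hence each $t\in\Sigma(\psi)$ is at least $\lambda_k$ on $S$, and equals $\lambda_k$ on $S'$. The tuple $\mathrm{lex}(s,t)\in R$ therefore has min-set $\{i:x_i\in S,\ t_i=\lambda_k\}$. By (1), the intersection of these min-sets is the set of positions occupied by $S'$. It is a min-set because $R$ is $\cap$-closed. ∎

*Proof of Theorem 1(i).* By Theorem 5, it is enough to turn a quantum solution into a classical one. If $\mathbb A$ is preserved by a constant, then every non-empty relation contains the constant tuples, so a constant assignment works. The duals follow by reversing the order. It remains to consider the three choices of $f$.

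Let $f\in\{\min,\mathrm{mi}\}$. Take a free set $S$, delete its variables, and project the constraints accordingly. The quantum solution restricts to the smaller instance, which has a classical solution by induction. Give the variables of $S$ a common value below all others. All constraints hold by Lemma 6(a,b).

Let $f=\mathrm{ll}$. First identify variables that have equal observables. We show by induction that an instance with a quantum solution by pairwise distinct observables has an injective classical solution.

By Lemmas 11 and 12, some singleton $\{x\}$ is free. Delete $x$, take an injective solution of the projected instance, and put $x$ below all other variables. For a constraint $R$ containing $x$, choose $s\in R$ that is $0$ at $x$ and positive elsewhere. Choose also $t\in R$ that agrees with our assignment outside $x$. Since that assignment is injective, it has the order type of $\mathrm{ll}(s,t)\in R$ on this constraint. ∎

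## 5 Languages preserved by mx

### 5.1 Non-trivial solutions of homogeneous systems

A *homogeneous system* is a finite set of triples of variables. An *operator solution* assigns involutions to the variables, with $U_xU_y=U_z$ for each triple $(x,y,z)$. It is *trivial* if every $U_x$ is the identity.

Making one element control triviality is the idea of the Adian–Rabin construction, whose analogue for finite quotients is due to Bridson and Wilton [9]. For related work on solution groups and quantum symmetry, see [16, 17]. We need a version in which one variable can be set to $-\mathrm{id}$, and we give a direct proof. The seven triples in (2) are a homogeneous form of the magic square [19].

**Lemma 13.** *There is a homogeneous system $\Lambda$ with two distinguished variables $o,v$ such that:*

(a) *every operator solution with $U_o=\mathrm{id}$ is trivial;*

(b) *in some operator solution, $U_o$ and $U_v$ commute and their four joint eigenspaces have equal dimension.*

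*Proof.* Take a variable $e_{\alpha\beta}$ for all distinct $\alpha,\beta\in\{1,2,3,4\}$, and let $o=e_{12}$ and $v=e_{34}$. For each ordering $(\alpha,\beta,\gamma,\delta)$ of $\{1,2,3,4\}$, write $a=e_{\alpha\beta}$, $b=e_{\beta\gamma}$, $c=e_{\alpha\delta}$, and $d=e_{\delta\gamma}$. Add six fresh variables $n_1,\dots,n_6$ and the triples

$$\begin{gathered}(a,c,n_1),\quad(b,d,n_2),\quad(a,d,n_3),\quad(b,c,n_4),\\(n_1,n_2,n_5),\quad(n_3,n_4,n_6),\quad(n_5,n_6,e_{\alpha\gamma}).\end{gathered}\tag{2}$$

(a) In any operator solution, each of $U_a,U_b$ commutes with each of $U_c,U_d$. Hence

$$U_{e_{\alpha\gamma}}=(U_aU_bU_cU_d)(U_aU_bU_dU_c)=(U_aU_b)^2.$$

So $e_{\alpha\gamma}$ is trivial whenever $e_{\alpha\beta}$ or $e_{\beta\gamma}$ is. Every pair of distinct indices can be reached from $(1,2)$ by changing one index at a time while keeping the two distinct. Thus all $e_{\alpha\beta}$ are trivial, and then so are the fresh variables.

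(b) Interpret $e_{\alpha\beta}$ as the elementary matrix $I+E_{\alpha\beta}$ in $G=\mathrm{GL}_4(\mathbb F_2)$. These matrices have order two. Each of $a,b$ commutes with each of $c,d$, and $(ab)^2=(cd)^2=e_{\alpha\gamma}$. Consequently the elements

$$(n_1,\dots,n_6)=(ac,\ bd,\ ad,\ bc,\ abcd,\ abdc)$$

all square to the identity and satisfy (2). Now take the regular representation of $G$. Its restriction to $\langle e_{12},e_{34}\rangle\cong\mathbb Z_2^2$ is a multiple of the regular representation of that subgroup. ∎

**Proposition 14.** *From an instance $\mathbb I$ over $\mathbb{XOR}$, one can compute in polynomial time a homogeneous system $\mathcal S$ with a variable $w$ such that:*

(a) *if $\mathbb I$ has a quantum solution, then $\mathcal S$ has an operator solution with $U_w=-\mathrm{id}$;*

(b) *if $\mathcal S$ has a non-trivial operator solution, then $\mathbb I$ has a quantum solution.*

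*Proof.* Let $V$ be the set of variables of $\mathbb I$, and take two new variables $o,w$. Build $\mathcal S$ as follows.

1. For each $x\in V$, add a variable $\bar x$ and the triple $(x,o,\bar x)$.
2. For each equation $x+y+z=b$, add $(x,y,z)$ if $b=0$, and $(x,y,\bar z)$ if $b=1$.
3. For each $x\in V\cup\{w\}$, add variables $x',x''$ and the triple $(x,x',x'')$. Attach one fresh copy of $\Lambda$ with distinguished variables $(o,x')$, and another with $(o,x'')$.

(*Completeness.*) Let involutions $W_x$ on $H$ solve $\mathbb I$, and let $\sigma=\mathrm{diag}(1,-1)$. On $K=(H\oplus H)\otimes\mathbb C^2$, set

$$U_x=(W_x\oplus\mathrm{id})\otimes\mathrm{id}\quad(x\in V),\qquad U_o=(-\mathrm{id}\oplus\mathrm{id})\otimes\mathrm{id},\qquad U_w=-\mathrm{id}.$$

Put also $U_{\bar x}=U_xU_o$, $U_{x'}=\mathrm{id}\otimes\sigma$, and $U_{x''}=U_xU_{x'}$. All triples outside the copies of $\Lambda$ are satisfied.

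Let $v$ be one of the variables $x',x''$. Then $U_o$ and $U_v$ commute, and $U_o$, $U_v$, $U_oU_v$ all have trace zero. So the four joint eigenspaces have equal dimension. Tensor all our operators with the identity on the space of the solution from Lemma 13(b). The pair $(U_o,U_v)$ is now unitarily equivalent to the distinguished pair in the direct sum of $\dim K$ copies of that solution. It therefore extends to its copy of $\Lambda$. Different copies share only $o$, so the extensions are compatible.

(*Soundness.*) Suppose that $U_o=\mathrm{id}$. By Lemma 13(a), every copy of $\Lambda$ is trivial. By steps 3 and 1, so are all remaining variables. Thus, in a non-trivial solution, the $(-1)$-eigenspace of $U_o$ is non-zero. By step 1, it is invariant under $U_x$ for each $x\in V$. By step 2, the restrictions of these operators solve $\mathbb I$. ∎

### 5.2 The relation X

*Proof of Theorem 3.* The binary projections of $\mathsf X$ equal $\mathbb Q^2$, so $(\mathbb Q;\mathsf X)$ has a commutativity gadget. By Lemma 8, it q-defines

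$$\mathsf Y(w,x,y,z):\iff\exists g,h\ \big(\mathsf X(w,w,h)\wedge\mathsf X(x,y,g)\wedge\mathsf X(g,z,h)\big).$$

This relation has two properties.

- **(Y1)** If $(w,x,y,z)\in\mathsf Y$ and $\lambda\le\min(w,x,y,z)$, then an even number of $x,y,z$ equal $\lambda$.
- **(Y2)** If $x,y,z\in\{0,1\}$ and an even number of them are $0$, then $(0,x,y,z)\in\mathsf Y$.

For (Y1), the witnesses satisfy $h>w\ge\lambda$ and $g\ge\min(x,y)\ge\lambda$. Each of $(x,y,g)$ and $(g,z,h)$ therefore has an even number of entries equal to $\lambda$, and we add the two parities. For (Y2), take $h=1$, and take $g=2$ if $x=y$ and $g=0$ otherwise.

Given $\mathbb I$, construct $\mathcal S$ and $w$ by Proposition 14, and replace each triple $(x,y,z)$ by the constraint $\mathsf Y(w,x,y,z)$.

If $\mathbb I$ has a quantum solution, take an operator solution of $\mathcal S$ with $U_w=-\mathrm{id}$ and set $M_x=(\mathrm{id}+U_x)/2$. Then $M_w=0$, and all constraints hold by (Y2).

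Conversely, let $(M_x)$ be a quantum solution of the new instance, and let $\lambda$ be the least eigenvalue that occurs. Let $P_x$ be the projector onto $\ker(M_x-\lambda\,\mathrm{id})$. By (Y1), the involutions $\mathrm{id}-2P_x$ solve $\mathcal S$. Some $P_x$ is non-zero, so $\mathbb I$ has a quantum solution by Proposition 14(b). ∎

The classical counterpart of the next result appears in [8].

**Proposition 15.** *Let $\mathbb A$ be a temporal structure that is preserved by $\mathrm{mx}$, but neither by $\mathrm{mi}$ nor by a constant. Then $\mathbb A$ q-defines $\mathsf X$, and so is hard.*

*Proof.* By Lemma 6(c), $\mathrm{mx}$ does not preserve $\ne$. Hence $<$ is q-definable by Lemma 10. By Lemma 6(a,d), some q-definable relation $R$ has tuples $s,t$ with min-sets $A,B$ such that $A\cap B$ is non-empty and is not a min-set. In particular, $A\setminus B$ and $B\setminus A$ are non-empty.

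In $R$, put a variable $x$ at all coordinates in $A\setminus B$, a variable $y$ at those in $B\setminus A$, and a variable $z$ at those in $A\cap B$. Require each remaining coordinate to exceed $z$, and project it away. This q-defines a ternary relation $R'$.

By Lemma 6(b,c), $R$ contains the following three tuples: one with min-set $A$ and ordered elsewhere like $t$, one with min-set $B$ and ordered elsewhere like $s$, and one with min-set $A\triangle B$ and ordered elsewhere like $s$. These show that $\mathsf X\subseteq R'$.

Conversely, the min-set of a witness for $R'$ is a union of some of the three blocks. If it consisted of one block or of all three, then taking symmetric differences with $A$ and $B$ would show that $A\cap B$ is a min-set. So it consists of exactly two blocks, and $R'=\mathsf X$. ∎

*Remark 16.* Theorem 3 cannot be obtained by pp-constructing a hard finite language (compare [8]). Define a ternary operation $f$ by the key $(\min(x,y,z),c)$, where $c$ is the position of the first non-zero entry of $(\xi_1+\xi_2,\xi_2+\xi_3,\xi_3)$, and $\xi\in\mathbb F_2^3$ is the indicator vector of the min-set of $(x,y,z)$. Since these three linear forms are independent, $f$ preserves $\mathsf X$. It also satisfies

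$$f(x,y,y)=f(y,x,x),\qquad f(y,x,y)=f(x,y,x),\qquad f(y,y,x)=f(x,x,y).$$

No operation $a_1x+a_2y+a_3z$ with $a_1+a_2+a_3=1$ satisfies these identities modulo a prime, because they force $2a_i=1$ for all $i$. Such identities are preserved by pp-constructions, and every finite structure of unbounded width pp-constructs the linear equations modulo some prime [3, 4]. Hence every finite structure pp-constructed by $(\mathbb Q;\mathsf X)$ has bounded width, and its quantum CSP is in $\mathsf P$ [10].

## 6 Languages without commutativity gadgets

### 6.1 Injective languages

**Proposition 17.** *Let $\mathbb B$ be a temporal structure whose relations are injective. If $\mathbb B$ is preserved neither by $\mathrm{pp}$ nor by its dual, then $\mathbb B$ is hard.*

*Proof.* A single order type is preserved by $\mathrm{pp}$. So some relation of $\mathbb B$ contains two order types, and one of its binary projections is $\ne$. Thus $\ne$ is q-definable, and no constant operation preserves $\mathbb B$.

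On injective tuples, $\mathrm{ll}$ and $\mathrm{pp}$ produce the same order type. Together with Lemma 6(a) and duality, this shows that none of the operations in Theorem 5 preserves $\mathbb B$. By that theorem and Lemma 9, the expansion $(\mathbb B,\mathbb Q^2)$ is hard.

It remains to reduce its quantum CSP to that of $(\mathbb B,\ne)$. Delete all constraints $\mathbb Q^2(x,x)$, and replace every other constraint $\mathbb Q^2(x,y)$ by $x\ne y$. Soundness is immediate.

For completeness, let $(M_x)$ solve the original instance. Choose $\delta>0$ smaller than every gap between distinct eigenvalues occurring in this solution. Choose pairwise distinct rationals $\varepsilon_x\in(0,\delta)$, and replace $M_x$ by $M_x+\varepsilon_x\mathrm{id}$. Commutation is unaffected, injective joint eigenvalues keep their order types, and different variables now have disjoint spectra. ∎

*Remark 18.* Proposition 17 applies to betweenness, the relation $(x<y<z)\vee(z<y<x)$. This language has no commutativity gadget. Indeed, suppose that $\varphi(u,v)$ were one, and eliminate its equalities by identifying variables. The variables $u$ and $v$ remain different. Take a classical solution with $u=v=0$. As the relation is injective, $u$ and $v$ share no atom. We may therefore give them small non-commuting observables and keep all other variables scalar. This is a quantum solution of $\varphi$, a contradiction.

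### 6.2 Two commutativity gadgets

We consider the relations

$$\mathsf T=\{(x,y,z):x=y<z\ \text{ or }\ x=z<y\},\qquad \mathsf S=\{(x,y,z):x=y<z\ \text{ or }\ x<y=z\}.$$

Neither has a binary projection equal to $\mathbb Q^2$.

**Lemma 19.** *Each of $\mathsf T$ and $\mathsf S$ q-defines $\mathbb Q^2$.*

*Proof.* It suffices to give a formula in $v,w$ that holds classically for all pairs and forces $M_v$ and $M_w$ to commute. Commuting pairs then extend to quantum solutions by diagonalisation.

The relations $\le$ and $\ne$ are projections of $\mathsf T$. Take

$$\exists y,z\ \big(\mathsf T(v,y,z)\wedge w\le y\wedge w\ne z\big).$$

If $w\le v$, choose $y=v<z$. If $v<w$, choose $z=v$ and $y=w$. In $\mathsf T$, the first coordinate is a function of the other two. So, in a quantum solution, $M_v$ is a polynomial in $M_y$ and $M_z$, both of which commute with $M_w$.

The relations $\le$ and $<$ are projections of $\mathsf S$. Take

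$$\exists x,y,z\ \big(\mathsf S(x,v,y)\wedge\mathsf S(v,y,z)\wedge x<z\wedge x\le w\wedge w<y\wedge w<z\big).$$

If $v\le w$, choose $x=v$ and $y=z>w$. If $v>w$, choose $x=w$ and $y=v<z$. The first three atoms form a clique formula, which says that $x=v<y=z$ or $x<v=y<z$. Thus $v$ is a function of $(x,y,z)$. So $M_v$ is a polynomial in $M_x,M_y,M_z$, all of which commute with $M_w$. ∎

For the rest of Section 6, let $\mathbb A$ be a temporal structure that has no commutativity gadget and is not preserved by a constant. "Definable" will mean q-definable in $\mathbb A$. By Lemma 19, neither $\mathsf T$ nor $\mathsf S$ is definable. Moreover, no definable relation has $\mathbb Q^2$ as a projection, which gives the following.

> **(†)** If coordinates $i,j$ agree in some tuple of a definable relation $R$, then $x_i\le x_j$ holds throughout $R$, or $x_j\le x_i$ holds throughout $R$.

**Lemma 20.** *If $<$ is definable, then every definable relation is $\cap$-closed.*

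*Proof.* Suppose that $s,t\in R$ have min-sets $A,B$, and that $A\cap B$ is non-empty and is not a min-set. By (†), the relation "$x_i\le x_j$ throughout $R$" is a total preorder on $A$, and also on $B$. Choose $c\in A\cap B$, a least element $a$ of $A\setminus B$, and a least element $b$ of $B\setminus A$.

Since $t_c<t_a$ and $s_c<s_b$, we have $x_c\le x_a$ and $x_c\le x_b$ throughout $R$. Since $s_a<s_b$ and $t_b<t_a$, (†) gives $x_a\ne x_b$ throughout $R$.

Restrict $R$ by $x_i=x_c$ for $i\in A\cap B$, and by $x_c<x_i$ for $i\notin A\cup B$. Both $s$ and $t$ survive. The min-set of any surviving tuple contains $A\cap B$, is contained in $A\cup B$, and differs from $A\cap B$. It therefore contains $a$ or $b$. Hence the projection onto $(c,a,b)$ is $\mathsf T$, a contradiction. ∎

A *chain* is a relation in which $x_1\le\dots\le x_k$ holds throughout. We say that *gap $i$ is open* in a tuple if $x_i<x_{i+1}$.

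**Lemma 21.** *Suppose that $\le$ and $<$ are definable. Let $R$ be a non-empty definable chain in which each gap is open in some tuple. Then $R$ contains a strictly increasing tuple.*

*Proof.* Otherwise, let $I$ be a minimal set of gaps that cannot be open simultaneously. It contains two gaps $i<j$. Restrict $R$ by requiring the gaps in $I\setminus\{i,j\}$ to be open, and call the result $R'$. In $R'$, each of the gaps $i,j$ can be open, but not both. Define

$$D(a,b,c,d):\iff\exists\mathbf x\ \big(R'(\mathbf x)\wedge x_i\le a\le b\le x_{i+1}\wedge x_j\le c\le d\le x_{j+1}\wedge b<c\big).$$

This formula implies a weak inequality between any two of its variables. Adding those inequalities makes it a clique formula, so $D$ is definable. Every tuple of $D$ satisfies $a=b$ or $c=d$. Choosing points strictly inside an open gap shows that $D$ contains both order types $a=b<c<d$ and $a<b<c=d$.

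Now consider

$$\exists u,v,w\ \big(D(x,y,u,v)\wedge D(y,z,v,w)\wedge x<z<u<w\big).$$

It implies $x\le y\le z<u\le v\le w$, so it too can be made a clique formula. Since $u<v$ or $v<w$, it implies $x=y$ or $y=z$, and hence $\mathsf S(x,y,z)$. Conversely, $x=y<z$ is witnessed by $z<u<v=w$, and $x<y=z$ is witnessed by $z<u=v<w$. Thus $\mathsf S$ is definable, a contradiction. ∎

### 6.3 Forcing ties by strict inequalities

**Lemma 22.** *Suppose that $\mathbb A$ is not preserved by $\mathrm{lex}$. Then $<$ and $\ne$ are definable. Moreover, there are a definable relation $F(u,v,\mathbf c)$ and a set of order types for $\mathbf c$, called* closing, *such that:*

(a) *If $F(u,v,\mathbf c)$ holds and $\mathbf c$ is closing, then $u=v$.*

(b) *Let $u\le v$, let $\varepsilon>0$, and let $Z\subseteq\mathbb Q$ be finite. Then $F(u,v,\mathbf c)$ holds for some injective $\mathbf c$ whose entries avoid $Z$ and lie within $\varepsilon$ of $\{u,v\}$. If $u=v$, then $\mathbf c$ can be chosen closing.*

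*Proof.* Take a relation of $\mathbb A$ containing tuples $s,t$ but not $\mathrm{lex}(s,t)$. Identify all coordinates $i,j$ with $s_i=s_j$ and $t_i=t_j$, and reorder the coordinates so that $\mathrm{lex}(s,t)$ is strictly increasing. The resulting definable relation $R_0$, of arity $k$, contains $s$ and $t$ but no strictly increasing tuple.

The tuple $s$ is not injective, since otherwise it would be strictly increasing. So two coordinates agree in $s$ and differ in $t$. By (†), their projection is $\le$ or $\ge$. By Lemma 10, $<$ is definable as well.

For $i<j$, one of $s,t$ satisfies $x_i<x_j$. If no binary projection of $R_0$ were $\ne$, then $R_0$ would be a chain contradicting Lemma 21. Hence $\ne$ is definable.

Let $R_1$ be the restriction of $R_0$ by $x_i<x_j$ for all $i,j$ with $s_i<s_j$. It contains $s$. If $i<j$ and $s_i=s_j$, then $t_i<t_j$, so (†) gives $x_i\le x_j$ throughout $R_0$. Thus $R_1$ is a chain. By Lemma 21, some gap $m$ is never open in $R_1$. In particular, $s_m=s_{m+1}$, and therefore $t_m<t_{m+1}$.

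Write $\mathbf c=(\ell_1,r_1,\dots,\ell_k,r_k)$. Let $F(u,v,\mathbf c)$ say that there is $\mathbf y\in R_0$ such that

- $y_m=u$ and $y_{m+1}=v$;
- $\ell_i<y_i<r_i$ for all $i$;
- the entries of $\mathbf c$ differ from each other and from all entries of $\mathbf y$.

With $u,v$ substituted for $y_m,y_{m+1}$, this is a clique formula. Call $\mathbf c$ closing if $r_i<\ell_j$ whenever $s_i<s_j$.

If $\mathbf c$ is closing, then any witness $\mathbf y$ lies in $R_1$, which proves (a). For (b), take $\mathbf y$ with the order type of $s$ if $u=v$, and with the order type of $t$ if $u<v$. We can arrange that $y_m=u$, that $y_{m+1}=v$, and that all entries are within $\varepsilon/2$ of $\{u,v\}$. Then choose each $\ell_i,r_i$ sufficiently close to $y_i$, avoiding finitely many values. ∎

*Proof of Theorem 4.* Assume that every injective definable relation is preserved by $\mathrm{pp}$.

*Case 1: $\mathbb A$ is preserved by $\mathrm{lex}$.* We show that it is preserved by $\mathrm{ll}$. Let $s,t$ be tuples of a relation $R$ of $\mathbb A$. After identifying the coordinates that agree in both tuples, $s'=\mathrm{lex}(s,t)$ and $t'=\mathrm{lex}(t,s)$ are injective members of $R$. Translate $s'$ so that $s'_i\le0$ exactly when $s_i\le0$. Then $\mathrm{ll}(s,t)$ has the order type of $\mathrm{pp}(s',t')$.

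If $s'$ and $t'$ have the same order type, then $\mathrm{pp}(s',t')$ has that order type too, and so lies in $R$. Otherwise, some binary projection of $R$ contains both $<$ and $>$, and hence equals $\ne$. The set of injective tuples of $R$ is then definable, so it contains $\mathrm{pp}(s',t')$ by assumption.

*Case 2: $\mathbb A$ is not preserved by $\mathrm{lex}$.* Lemma 22 applies. By Lemmas 20 and 6(d), $\mathbb A$ is preserved by $\mathrm{mi}$ as soon as it is preserved by $\mathrm{pp}$. So let $s,t$ be tuples of a relation $R$ of $\mathbb A$, and put $p=\mathrm{pp}(s,t)$. We show that $p\in R$.

Let $L=\{i:s_i\le0\}$, and let $U$ be its complement. Let $E$ be the set of pairs of distinct coordinates that agree in $p$. Each such pair either lies in $L$ and agrees in $s$, or lies in $U$ and agrees in $t$. By (†), we can orient it as $(i,j)$ so that $x_i\le x_j$ throughout $R$.

Introduce *markers*: variables $\ell_i,r_i$ for each coordinate $i$, and a tuple of variables $\mathbf c^{ij}$ for each $(i,j)\in E$. Let $R^+$ consist of the assignments to the markers for which there is $\mathbf x\in R$ such that

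- $\ell_i<x_i<r_i$ for all $i$;
- $F(x_i,x_j,\mathbf c^{ij})$ holds for all $(i,j)\in E$;
- the markers differ from each other and from all entries of $\mathbf x$.

This is a clique formula over definable relations, and $R^+$ is injective. Hence $R^+$ is preserved by $\mathrm{pp}$.

We encode each $a\in\{s,t\}$ by a tuple $a^+\in R^+$ with witness $a$. Take $\varepsilon>0$ smaller than half of every non-zero difference $|a_i-a_j|$. Place $\ell_i,r_i$ within $\varepsilon$ of $a_i$. Using Lemma 22(b), place each $\mathbf c^{ij}$ within $\varepsilon$ of $\{a_i,a_j\}$, and make it closing if $a_i=a_j$. Choosing the markers successively keeps them distinct from each other and from the entries of $a$. Note that $a_i<a_j$ implies $r_i<\ell_j$ in $a^+$.

Call a marker *low* if it belongs to a coordinate or a pair in $L$, and *high* otherwise. In $s^+$, every low marker is below every high marker. Translate $s^+$ so that exactly the low markers are non-positive. Then $b=\mathrm{pp}(s^+,t^+)$ belongs to $R^+$. It orders the low markers like $s^+$, orders the high markers like $t^+$, and puts the former below the latter.

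Let $\mathbf x\in R$ be a witness for $b$. If $p_i<p_j$, then $r_i<\ell_j$ in $b$, so $x_i<x_j$. If $(i,j)\in E$, then $\mathbf c^{ij}$ is closing in $s^+$ when the pair lies in $L$, and in $t^+$ when it lies in $U$. Either way it is closing in $b$, so $x_i=x_j$ by Lemma 22(a). Thus $\mathbf x$ has the order type of $p$, and $p\in R$. ∎

## 7 Proof of the dichotomy

*Proof of Theorem 1(ii).* Suppose that $\mathbb A$ is not preserved by a constant, by $\min$, $\mathrm{mi}$, or $\mathrm{ll}$, or by any of their duals. By Theorem 7, it suffices to show that $\mathbb A$ is hard.

If $\mathbb A$ is preserved by $\mathrm{mx}$, this is Proposition 15. If it is preserved by the dual of $\mathrm{mx}$, reverse the order. In the remaining case, $\mathbb A$ pp-constructs $\mathbb{XOR}$ by Theorem 5. If it also has a commutativity gadget, it is hard by Lemma 9.

Finally, suppose that $\mathbb A$ has no commutativity gadget. By Theorem 4, it q-defines an injective relation $R$ that is not preserved by $\mathrm{pp}$. By the same theorem applied to the order-reversed structure, it q-defines an injective relation $R'$ that is not preserved by the dual of $\mathrm{pp}$. The structure $(\mathbb Q;R,R')$ is hard by Proposition 17, and hence so is $\mathbb A$. ∎
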